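# What a Turing submachine leaves out: late-halting programs and the halting probability of an oracle machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-bounded Turing submachine runs each program for a computable number of steps and discards those that need more. Fix an optimal prefix-free machine, draw a program by coin tossing, and condition on its halting after more than $s$ steps. As $s\to\infty$, the probability that the submachine discards it tends to a limit, which we call the *leak*. We prove that the leak is always positive but can be made arbitrarily small. It is governed by the halting probability $\Omega'$ of an optimal machine with an oracle for the halting problem. Each rational $\rho\in(\Omega',1]$ defines a submachine, whose leak is asymptotic to $D(\rho-\Omega')$ as $\rho\downarrow\Omega'$, with $0<D<\infty$. The same law, with its own constant, holds for the share of programs that reach the submachine's Busy Beaver Plus function. The least program size of a time bound with leak at most $2^{-n}$ is $n+O(\log n)$. As a corollary, the tails of Chaitin's $\Omega$ by program length and by running time are asymptotically equal.

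**Keywords:** Algorithmic information; Turing submachines; Time-bounded halting probability; Busy Beaver function; Relative randomness

**MSC:** 68Q30, 03D32, 03D20

## 1. Introduction

We begin with three objects studied by Abrahão [1]. A computable time bound $t$ turns a universal machine $U$ into a total machine, the **Turing submachine** $U_t$. Its **time-bounded halting probability** $\Omega_t$ is the weight of the programs that finish on time. Its **Busy Beaver Plus** function $BB^+_t(N)$ exceeds by one every output of $U_t$ on programs of at most $N$ bits.

Abrahão observes that $\Omega_t$ approaches $\Omega$ as $t$ grows, and describes $U_t$ as approaching the universality of $U$. The convergence of $\Omega_t$ is weak evidence for this description, since finitely many programs already account for nearly all of $\Omega$. We therefore ask whether a submachine can account for nearly all of the *remainder* of $\Omega$, at every late time. Writing $T(p)$ for the running time of $p$, define the **leak** of $U_t$ by

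$$\lambda(t)=\lim_{s\to\infty}\Pr\big[\,T(p)>t(p)\ \big|\ s<T(p)<\infty\,\big].$$

The limit exists by a theorem of Barmpalias and Lewis-Pye [4, 13]. How small can it be, and what must be known in order to make it small?

In [1], lower approximations to a halting probability are turned into large numbers. We turn upper approximations $\rho$ to the oracle halting probability $\Omega'$ into time bounds $t_\rho$. Our main result, Theorem 8.1, is the **linear law**

$$\lambda(t_\rho)\sim D\,(\rho-\Omega')\qquad(\rho\downarrow\Omega'),\qquad 0<D<\infty,$$

valid for every optimal prefix-free $U$. Thus $n+O(1)$ bits of $\Omega'$ buy a leak of at most $2^{-n}$. No other method saves more than $O(\log n)$ bits.

Earlier work measures slow computations differently. Calude and Stay [9], following Chaitin, bound their unconditional weight. Bienvenu and Shen [7] and Andreev [2] determine the rate of convergence of $\Omega$ up to constant factors, a precision at which the leak is invisible. The theorem of [4] gives exact ratios, but treats one computable approximation at a time and does not say which values $\lambda(t)$ takes.

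Closest in spirit is the work of Bienvenu, Desfontaines and Shen [6] on the uniform distribution over programs of length at most $n$. There, every algorithm for the halting problem has an error rate above a fixed constant for infinitely many $n$. A small error can be achieved along a sparse set of lengths, by waiting for a sequence to cross a rational close to its upper limit, and that limit is random relative to the halting problem. We borrow this waiting device. In our setting it gives a small error at all late times, with an exact asymptotic rate.

Sections 2–5 set up the objects. Section 6 builds programs that escape a submachine, and supplies all our lower bounds. Section 7 contains the main step, a differentiation theorem that uses the randomness of the point $(\Omega,\Omega')$ of the plane. Section 8 deduces the linear law. Section 9 measures the cost of a small leak in probability, in program size and in information about $\Omega'$.

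## 2. Machine $U$

Throughout, $U$ is an **optimal prefix-free machine** with binary programs and natural numbers as outputs. Optimality means that its program-size complexity $H$ is minimal up to an additive constant among prefix-free machines.

Let $T(p)$ be the number of steps of $U$ on $p$, with $T(p)=\infty$ if it does not halt. The machine reads its program before halting, so $T(p)\ge|p|$. We assume nothing about the efficiency of its simulations, and we do not need the concatenation rules of [1].

List the halting programs computably as $p_1,p_2,\dots$ in order of nondecreasing running time. Put

$$\omega_u=2^{-|p_u|},\qquad \alpha_v=\sum_{u\le v}\omega_u,\qquad \Omega=\lim_v\alpha_v,\qquad \Omega[s]=\sum_{T(p)\le s}2^{-|p|}.$$

The **tail average** of a bounded sequence $(x_u)$ is

$$\mathbb E_v[x_u]=\frac1{\Omega-\alpha_v}\sum_{u>v}\omega_ux_u .$$

## 3. Notation and quoted results

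"Random" means Martin-Löf random. For a subset $S$ of the line or the plane, $|S|$ is its Lebesgue measure. Items a)–d) are standard; see [10].

**a)** $\Omega$ is random and Turing equivalent to the halting problem $\emptyset'$. Fix an optimal prefix-free machine with oracle $\emptyset'$, with complexity $H'$ and halting probability $\Omega'$. Then $\Omega'$ is random relative to $\emptyset'$, and it is the limit of an increasing $\emptyset'$-computable sequence of rationals $\beta_j$. Its first $n$ bits, written $\Omega'{\upharpoonright}n$, satisfy $H'(\Omega'{\upharpoonright}n)-n\to\infty$.

**b)** By van Lambalgen's theorem, $z=(\Omega,\Omega')$ is a random point of the unit square, and it stays random relative to almost every real.

**c)** (Kraft–Chaitin.) If pairs $(x_i,n_i)$ are computably enumerated and $\sum_i2^{-n_i}\le1$, then $H(x_i)\le n_i+O(1)$. If $f\ge0$ is summable and lower semicomputable relative to $\emptyset'$, then $H'(x)\le-\log_2f(x)+O(1)$.

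**d)** A nonnegative lower semicomputable function with finite integral is finite at every random point.

**e)** (Barmpalias–Lewis-Pye.) Let $\sigma_s\to\sigma<\infty$ and $\tau_s\to\Omega$ be computable nondecreasing sequences of rationals. Then $(\sigma-\sigma_s)/(\Omega-\tau_s)$ has a finite limit that depends only on $\sigma$ and $\Omega$. This limit is positive exactly when $\sigma$ is random. This is [4, Theorems 1.6 and 1.7] applied to the random reals $\sigma+\Omega$ and $\Omega$; see also [13].

**f)** The limit of a bounded increasing $\emptyset'$-computable sequence of rationals is the lower limit of a computable sequence of rationals [14]. We fix a computable sequence of rationals $b_r\in[0,1]$ with

$$\liminf_r b_r=\Omega'.$$

For $s\le\infty$ put $m(k,s)=\inf\{b_r:k\le r<s\}$, with $\inf\emptyset=1$. Then $m(k,\infty)$ is nondecreasing in $k$ and tends to $\Omega'$.

## 4. Submachines and their leak

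A **clock** is a total function $t$ from strings to natural numbers. Write $\hat t(k)=\max_{|p|\le k}t(p)$. Following [1], let

$$U_t(p)=\begin{cases}U(p)+1&\text{if }T(p)\le t(p),\\0&\text{otherwise,}\end{cases}$$

and

$$\Omega_t=\sum_{T(p)\le t(p)}2^{-|p|},\qquad BB^+_t(N)=1+\max_{|w|\le N}U_t(w).$$

When $t$ is computable, $U_t$ is a Turing submachine. Allowing other clocks will let us discuss randomly generated ones.

A halting program $p$ is **cut off** if $T(p)>t(p)$. It **beats** $U_t$ if $U(p)+1\ge BB^+_t(|p|)$. Equivalently, $U(p)>U(w)$ for every $w$ with $|w|\le|p|$ and $T(w)\le t(w)$. In particular, a program that beats $U_t$ is cut off. Define

$$\lambda_v(t)=\mathbb E_v[\mathbf 1(p_u\text{ is cut off})],\qquad \lambda_v^+(t)=\mathbb E_v[\mathbf 1(p_u\text{ beats }U_t)],$$

and let $\lambda(t)\ge\lambda^+(t)$ be their upper limits as $v\to\infty$.

For computable $t$, both properties of $p_u$ are decidable from $u$, so both upper limits are limits by 3.e. Conditioning on $s<T(p)<\infty$ amounts to taking $\mathbb E_v$ with $\alpha_v=\Omega[s]$. Hence $\lambda(t)$ is the leak defined in the introduction.

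## 5. Submachine $U_{t_\rho}$

For $\Omega'<\rho\le1$ define

$$t_\rho(p)=\min\{r\ge|p|:\ b_r<\rho\}.$$

This is a clock, and it is computable when $\rho$ is rational. For $\rho<\Omega'$ the search would fail on all long programs.

Attach two rational **heights** to each halting program:

$$h(p)=m(|p|,T(p)),$$

$$h^+(p)=\max\{h(w):\ |w|\le|p|,\ T(w)\le T(p),\ U(w)\ge U(p)\}.$$

**Lemma 5.1.** *The sequences $h(p_u)$ and $h^+(p_u)$ are computable and have lower limits at least $\Omega'$. A halting program $p$ is cut off by $t_\rho$ if and only if $h(p)<\rho$. It beats $U_{t_\rho}$ if and only if $h^+(p)<\rho$.*

**Proof.** Computability is clear, and $h^+(p_u)\ge h(p_u)\ge m(|p_u|,\infty)\to\Omega'$.

The inequality $T(p)>t_\rho(p)$ says that $b_r<\rho$ for some $r$ with $|p|\le r<T(p)$. This is the condition $h(p)<\rho$.

Consequently $p$ beats $U_{t_\rho}$ exactly when $h(w)<\rho$ for all halting $w$ with $|w|\le|p|$ and $U(w)\ge U(p)$. The program $p$ is itself such a $w$. Any such $w$ with $T(w)>T(p)$ has $h(w)\le h(p)$, so it may be ignored. ∎

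## 6. Programs $w_{u,i}$

We now build slow programs, using the standard device of giving short descriptions to numbers that $U$ has not yet printed. One construction works against all clocks at once. Put $k_u=2(|p_u|+u)$.

**Lemma 6.1.** *Let $A(k,s)\in[0,1]$ be computable rationals, nondecreasing in $s$, with limits $A(k,\infty)$. There is $d\in\mathbb N$ such that, for every clock $t$ and every $v\ge d$,*

$$\lambda^+_v(t)\ \ge\ 2^{-d}\Big(\mathbb E_v\big[A(k_u,\infty)-A(k_u,\hat t(k_u))\big]-2^{-v}\Big).$$

**Proof.** For all $u\ge1$ and $1\le i\le2^u$ in parallel, search for the least $s$ with $A(k_u,s)\ge i2^{-u}$. When it is found, choose a number $x_{u,i}$ that has not been chosen before and that exceeds the output of every program with running time at most $\max(s,T(p_u))$. Request a description of $x_{u,i}$ of length $|p_u|+u$.

The requests have total weight at most $\sum_u2^u2^{-|p_u|-u}=\Omega$. By 3.c there are a constant $d$ and programs $w_{u,i}$ with

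$$U(w_{u,i})=x_{u,i},\qquad |w_{u,i}|\le|p_u|+u+d.$$

These programs are distinct. Also $T(w_{u,i})>T(p_u)$, so $w_{u,i}$ comes after $p_u$ in our list.

Let $u>v\ge d$, so that $|w_{u,i}|\le k_u$. Suppose that

$$A(k_u,\hat t(k_u))<i2^{-u}<A(k_u,\infty).$$

Then the search for $(u,i)$ succeeds, with $s>\hat t(k_u)$. Every program of length at most $k_u$ that finishes on time halts before step $s$, so its output is less than $x_{u,i}$. Hence $w_{u,i}$ beats $U_t$.

There are at least $2^u\big(A(k_u,\infty)-A(k_u,\hat t(k_u))\big)-1$ such $i$. Each contributes weight at least $2^{-d-u}\omega_u$. Sum over $u>v$ and divide by $\Omega-\alpha_v$. ∎

## 7. Measure $\pi$

In this section $(h_u)$ is any computable sequence of rationals in $[0,1]$ with $\liminf h_u\ge\Omega'$. For rational $\rho\in(0,1]$, item 3.e lets us define

$$F(\rho)=\lim_v\mathbb E_v[\mathbf 1(h_u<\rho)].$$

We want to differentiate $F$ from the right at $\Omega'$. The differentiability of computable monotone functions at random points [8] does not do this, even after relativization. The evident oracle for computing $F$ is $\emptyset''$, and $\emptyset''$ computes $\Omega'$. A similar difficulty with conditional distributions is discussed in [5].

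We work in the plane instead. Let $\tilde h(x)=h_u$ for $\alpha_{u-1}\le x<\alpha_u$, and define a measure of total mass $\Omega$ by

$$\pi(S)=\big|\{x\in[0,\Omega):(x,\tilde h(x))\in S\}\big|.$$

Then

$$F(\rho)=\lim_{a\uparrow\Omega}\frac{\pi([a,\Omega)\times[0,\rho))}{\Omega-a}.\tag{1}$$

Indeed, at $a=\alpha_v$ the quotient is the tail average. Between consecutive points $\alpha_v$ it is a ratio of affine functions, and hence monotone.

A **column** is a dyadic interval $[i2^{-n},(i+1)2^{-n})\subseteq[0,1)$, identified with its $n$-bit word. Any enumeration of columns can be made disjoint by subdivision, without changing its union. A **box** is a product $Q\times I$, where $Q$ is a column and $I=[g,q)\subseteq[0,1)$ is a nonempty interval with rational endpoints. The coordinates of $z$ are irrational, so any box containing $z$ contains it in its interior.

Call a real $\theta>0$ **admissible** if

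$$\pi([a,\Omega)\times I)\ne\theta\,|I|\,(\Omega-a)$$

for all rational $a\in[0,\Omega)$ and all intervals $I$ as above. Only countably many positive reals are not admissible.

The first lemma is an effective form of Riesz's rising sun argument.

**Lemma 7.1.** *Let $\theta>0$, let $Q\times I$ be a box, and let $a=\min Q$. For $x\in Q$ put*

$$\Phi(x)=\pi([a,x)\times I)-\theta|I|(x-a).$$

*With oracle $\theta$, and uniformly in the box, one can enumerate disjoint sets $E^+,E^-\subseteq Q$, each a union of columns, such that:*

*(i) a point $x\in Q$ with $x\le\Omega$ lies in $E^\pm$ if and only if $\pm\Phi(x)>0$;*

*(ii) $\pi(E^+\times I)\ge\theta|E^+\times I|$ and $\pi(E^-\times I)\le\theta|E^-\times I|$.*

**Proof.** The function $\Phi$ is $(1+\theta)$-Lipschitz. For rational $y\in Q$, the condition $y<\Omega$ is semidecidable, and once it is verified we can compute $\Phi(y)$ from $\theta$. Put a column $Q'\subseteq Q$ with left endpoint $y$ into $E^\pm$ if

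$$y<\Omega\quad\text{and}\quad\pm\Phi(y)>(1+\theta)|Q'|.$$

Then $\pm\Phi>0$ throughout $E^\pm$. Conversely, if $x\le\Omega$ and $\pm\Phi(x)>0$, every sufficiently short column containing $x$ qualifies. For $x=\Omega$ this uses the irrationality of $\Omega$. This proves (i).

Almost everywhere on $Q$,

$$\Phi'(x)=\mathbf 1\big(x<\Omega,\ \tilde h(x)\in I\big)-\theta|I|.$$

The Lipschitz function $\max(\Phi,0)$ vanishes at $a$ and has derivative $\Phi'\mathbf 1(\Phi>0)$ almost everywhere. So the integral of $\Phi'$ over $\{\Phi>0\}$ is nonnegative. By (i),

$$\pi(E^+\times I)=\pi(\{\Phi>0\}\times I)\ge\theta|I|\,|\{\Phi>0\}|\ge\theta|I|\,|E^+|.$$

In the same way, $\min(\Phi,0)$ shows that the integral of $\Phi'$ over $\{\Phi<0\}\cap[0,\Omega)$ is nonpositive. This set equals $E^-\cap[0,\Omega)$, so

$$\pi(E^-\times I)\le\theta|I|\,|E^-\cap[0,\Omega)|\le\theta|I|\,|E^-|.\qquad∎$$

Let $\underline D$ and $\overline D$ be the lower and upper limits of $F(\rho)/(\rho-\Omega')$ as $\rho\downarrow\Omega'$ through the rationals.

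**Lemma 7.2.** *Let $\theta$ be admissible, let $R$ be a box, and choose a sign. With oracle $\theta$, uniformly in these data, one can enumerate pairwise disjoint boxes inside $R$ whose union $R^\pm$ satisfies the corresponding statement below.*

*(+) $\pi(R^+)\ge\theta|R^+|$. If $z\in R$ and $\overline D>\theta$, then $z\in R^+$.*

*(−) $\pi(R^-)\le\theta|R^-|$. If $z\in R$ and $\underline D<\theta$, then $z\in R^-$.*

**Key idea.** We treat each column as a guess at the first bits of $\Omega$, and use the guess to approximate $\Omega'$ from below. Boxes are placed on top of that approximation, as intervals are in the Kučera–Slaman argument [12]. Each column carries a floor that rises above every box already placed over it. This keeps the boxes disjoint, so no mass is counted twice.

**Proof.**

**a) The oracle computation.** Given a rational $g<\Omega'$ and an integer $j$, the oracle $\emptyset'$ can compute $g'=\max(g,\beta_j)$. Since $g'<\Omega'\le\liminf h_u$, it can also find $v$ such that $h_u\ge g'$ for all $u\ge v$. Choose $\ell\ge j$ with $2^{-\ell}\le\omega_v$. Then

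$$\tilde h(x)\ge g'\qquad\text{for all }x\in[\Omega-2^{-\ell},\Omega).\tag{2}$$

Since $\Omega$ computes $\emptyset'$, some oracle machine $\Gamma$ computes $(g,j)\mapsto(g',\ell)$ from the binary expansion of $\Omega$. On every oracle, we make $\Gamma$ diverge rather than return a pair with $g'<g$ or $\ell<j$.

**b) The enumeration.** Write $R=Q_0\times[g_0,q^*)$. Fix a computable list $q_0,q_1,\dots$ in which every rational appears infinitely often. We enumerate a tree of triples $(Q,g,j)$, consisting of a column, a **floor** and a depth. The root is $(Q_0,g_0,0)$.

At a node $(Q,g,j)$, enumerate the columns $Q'\subseteq Q$ whose word, used as a finite oracle, makes $\Gamma(g,j)$ return a pair $(g',\ell)$ with $|Q'|\le2^{-\ell}$. Make these columns disjoint by subdivision. Treat each resulting $Q'$ as follows.

(i) If the condition $g'<q_j\le q^*$ fails, create the child $(Q',g',j+1)$.

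(ii) If it holds, apply Lemma 7.1 to $Q'\times[g',q_j)$, and enumerate $E^+$ and $E^-$ as disjoint unions of columns $Q''$.

- For each $Q''$ of the chosen sign, output the box $Q''\times[g',q_j)$ and create the child $(Q'',q_j,j+1)$.
- For each $Q''$ of the other sign, create the child $(Q'',g',j+1)$ and output nothing.

**c) The measure inequality.** Each output box lies in $R$. It comes with a node that has the same column and whose floor is the top of the box. Incomparable nodes have disjoint columns. Floors never decrease along a branch, so boxes belonging to comparable nodes have disjoint vertical sides. Thus the output boxes are pairwise disjoint. Summing Lemma 7.1(ii) over all its applications gives the required inequality.

**d) Covering $z$.** Suppose that $z\in R\setminus R^\pm$. We claim that there is an infinite branch $(Q_j,g_j,j)$ with $\Omega\in Q_j$ and $g_j<\Omega'$.

The root has these properties. At a node that has them, $\Gamma$ converges with oracle $\Omega$. This yields a column $Q'_j\ni\Omega$ and a value $g'_j$ with $\beta_j\le g'_j<\Omega'$. In case (i) the child continues the branch.

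In case (ii), admissibility gives $\Phi(\Omega)\ne0$, so $\Omega$ lies in one of the columns $Q''$. If that column has the other sign, its floor is $g'_j<\Omega'$. If it has the chosen sign, the output box misses $z$, which forces $q_j<\Omega'$. Either way the branch continues, and the claim follows.

Along this branch, $g'_j\to\Omega'$ and $a_j=\min Q'_j\to\Omega$. Fix a rational $\rho\in(\Omega',q^*)$. Whenever $q_j=\rho$, case (ii) occurs; call its function $\Phi_j$. By (2) and then (1), along these $j$ we have

$$\frac{\Phi_j(\Omega)}{\Omega-a_j}=\frac{\pi([a_j,\Omega)\times[0,\rho))}{\Omega-a_j}-\theta(\rho-g'_j)\ \longrightarrow\ F(\rho)-\theta(\rho-\Omega').$$

Under the hypothesis on $\overline D$ or $\underline D$, we can pick $\rho$ so that this limit is nonzero and has the chosen sign. Then, for some such $j$, the point $\Omega$ lies in a column $Q''$ of the chosen sign. The output box $Q''\times[g'_j,\rho)$ contains $z$, a contradiction. ∎

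**Theorem 7.3.** *For every computable sequence of rationals $h_u\in[0,1]$ with $\liminf h_u\ge\Omega'$, the ratio $F(\rho)/(\rho-\Omega')$ has a finite limit as $\rho\downarrow\Omega'$ through the rationals.*

**Proof.** We conclude with an upcrossing argument; compare [3, 13] for the one-dimensional case. By 3.b, choose $\zeta\in(1,2)$ such that $z$ is random relative to $\zeta$ and every positive rational multiple of $\zeta$ is admissible.

Suppose that $\overline D=\infty$. Apply Lemma 7.2(+) to $[0,1)^2$ with $\theta=2^k\zeta$. The interiors of the output boxes cover $z$ and have total area at most $2^{-k}$. As $k$ varies, they form a Martin-Löf test relative to $\zeta$, a contradiction.

Suppose that $\underline D<\overline D$. Choose rational multiples $\theta_1,\theta_2$ of $\zeta$ with $\underline D<\theta_1<\theta_2<\overline D$. Let $S_0=[0,1)^2$. Given $S_k$ as a disjoint union of boxes, replace each box $R$ by $R^-$, using $\theta_1$, to obtain $S_k'$. Then replace each box $R$ of $S'_k$ by $R^+$, using $\theta_2$, to obtain $S_{k+1}$.

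All these sets contain $z$, and their boxes are uniformly enumerable from $\zeta$. Moreover,

$$\theta_2|S_{k+1}|\le\pi(S_{k+1})\le\pi(S'_k)\le\theta_1|S'_k|\le\theta_1|S_k|.$$

Thus $|S_k|\le(\theta_1/\theta_2)^k$, again contradicting the randomness of $z$ relative to $\zeta$. ∎

## 8. The linear law

**Theorem 8.1.** *There are constants $0<D^+\le D<\infty$ such that*

$$\lim_{\rho\downarrow\Omega'}\frac{\lambda(t_\rho)}{\rho-\Omega'}=D,\qquad\lim_{\rho\downarrow\Omega'}\frac{\lambda^+(t_\rho)}{\rho-\Omega'}=D^+.$$

*The constants may depend on $U$ and on the sequence $(b_r)$. In particular, Turing submachines can have arbitrarily small leak.*

**Proof.** By Lemma 5.1, Theorem 7.3 applies to $h(p_u)$ and to $h^+(p_u)$. It gives finite limits $D^+\le D$ through rational $\rho$. Both $\lambda(t_\rho)$ and $\lambda^+(t_\rho)$ are nondecreasing in $\rho$, so the limits also hold through real $\rho$.

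For positivity, apply Lemma 6.1 to $A(k,s)=1-m(k,s)$. The number $\hat t_\rho(k)$ is the least $r\ge k$ with $b_r<\rho$. Hence $m(k,\hat t_\rho(k))\ge\rho$, whereas $m(k,\infty)\le\Omega'$. Therefore

$$A(k,\infty)-A(k,\hat t_\rho(k))\ge\rho-\Omega',$$

and $\lambda^+(t_\rho)\ge2^{-d}(\rho-\Omega')$. ∎

The next consequence does not mention submachines. It says that a program that halts late is almost always a long program.

**Corollary 8.2.** *For every total computable $f:\mathbb N\to\mathbb N$,*

$$\lim_{s\to\infty}\Pr\big[\,|p|\le f(s)\ \big|\ s<T(p)<\infty\,\big]=0.$$

*In particular,*

$$\sum_{|p|>s,\ T(p)<\infty}2^{-|p|}\ \sim\sum_{s<T(p)<\infty}2^{-|p|}.$$

**Proof.** Fix a rational $\rho\in(\Omega',1]$ and a computable increasing $g$ with $g(s)\ge\max(s,\hat t_\rho(f(s)))$. A halting program of length at most $f(s)$ either is cut off by $t_\rho$ or halts by time $g(s)$.

The conditional probability of the first event tends to $\lambda(t_\rho)$. That of the second is

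$$1-\frac{\Omega-\Omega[g(s)]}{\Omega-\Omega[s]},$$

which tends to $0$, because the limit in 3.e does not depend on the approximations. Now let $\rho\downarrow\Omega'$. For the last assertion take $f(s)=s$ and recall that $T(p)\ge|p|$. ∎

## 9. The cost of a small leak

We first let chance choose the clock. For an oracle machine $G$, let $P_G(\varepsilon)$ be the probability, over a fair-coin sequence $X$, that $G^X$ is a clock with $\lambda(G^X)\le\varepsilon$. Here $\lambda$ is the upper limit of Section 4. Call $G$ **universal** if it simulates each oracle machine after reading a suitable finite prefix of its oracle.

**Theorem 9.1.** *For every $G$ there is $C$ such that $P_G(\varepsilon)\le C\varepsilon$ for all $\varepsilon\ge0$. If $G$ is universal, then $P_G(\varepsilon)=\Theta(\varepsilon)$ as $\varepsilon\to0$.*

**Key idea.** Of two independent good clocks, each is as likely as the other to allow more time. So if good clocks were common, they would supply many programs that good clocks cut off.

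**Proof.** Let $A(k,s)$ be the probability that, on every input of length at most $k$, the machine $G^X$ halts within $s$ steps with a value less than $s$. Let $d$ be given by Lemma 6.1.

Let $B$ be the Borel set of oracles counted by $P=P_G(\varepsilon)$. For $X\in B$ write $t_X=G^X$. An oracle $Y\in B$ with $\hat t_Y(k)\ge\hat t_X(k)$ is counted in $A(k,\infty)$ but not in $A(k,\hat t_X(k))$. By the symmetry between $X$ and $Y$,

$$\int_B\big(A(k,\infty)-A(k,\hat t_X(k))\big)\,dX\ge P^2/2$$

for every $k$. Lemma 6.1 now gives, for $v\ge d$,

$$\int_B\lambda_v(t_X)\,dX\ge2^{-d}(P^2/2-2^{-v}).$$

The integrands are bounded by $1$, so the reverse Fatou lemma yields $\varepsilon P\ge2^{-d-1}P^2$. Hence $P\le2^{d+1}\varepsilon$.

For the lower bound, consider the machine that reads its oracle as a real $\rho\in[0,1]$ and performs the search defining $t_\rho$. It computes $t_\rho$ for every irrational $\rho>\Omega'$. By monotonicity and Theorem 8.1, the reals $\rho>\Omega'$ with $\lambda(t_\rho)\le\varepsilon$ form an interval of length asymptotic to $\varepsilon/D$. A universal $G$ simulates this machine with a fixed positive probability. ∎

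Let $(\varphi_e)$ be a standard numbering of the partial computable functions from strings to natural numbers, and put

$$\kappa(n)=\min\{H(e):\ \varphi_e\text{ is a clock and }\lambda(\varphi_e)\le2^{-n}\}.$$

**Corollary 9.2.** *There is $c>0$ such that every computable clock $\varphi_e$ has leak at least $c\,2^{-H(e)}$. Moreover,*

$$n-O(1)\le\kappa(n)\le H(\Omega'{\upharpoonright}n)+O(1)\le n+O(\log n).$$

**Proof.** Let $G$ search for a halting $U$-program that is a prefix of its oracle, take the output $e$, and compute $\varphi_e$. Theorem 9.1 with $\varepsilon=\lambda(\varphi_e)$ gives $2^{-H(e)}\le C\lambda(\varphi_e)$. This proves both lower bounds.

For the upper bound, round $\Omega'$ upward to a multiple $\rho$ of $2^{-n-j}$. By Theorem 8.1, a sufficiently large constant $j$ ensures $\lambda(t_\rho)\le2^{-n}$ for all $n$. An index for $t_\rho$ is computable from $\Omega'{\upharpoonright}n$ and $j$ further bits. ∎

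Finally we show that $\Omega'$ is not an artefact of the family $t_\rho$. With the halting oracle, a description of *any* computable clock of leak at most $2^{-n}$, together with $n$, can be made to yield $n$ bits of $\Omega'$ at constant extra cost.

**Theorem 9.3.** *If $\varphi_e$ is a clock with $\lambda(\varphi_e)\le2^{-n}$, then*

$$H'(e,\Omega'{\upharpoonright}n)\le H(e,n)+O(1),$$

*where the constant is independent of $e$ and $n$. Consequently $\kappa(n)-n\to\infty$.*

**Proof.**

**a) A good clock locates $\Omega'$ on most of the tail.** For any index $e$, let $y^e_u=m(k_u,\hat\varphi_e(k_u))$ whenever $\varphi_e$ converges on all strings of length at most $k_u$. Define uniformly effectively open sets

$$W_{e,n,j}=\bigcup\{(\alpha_{u-1},\alpha_u):\ y^e_u\text{ is defined and }\lfloor2^ny^e_u\rfloor=j\}.$$

For fixed $e$ and $n$ they are pairwise disjoint.

Now let $e$ and $n$ be as in the statement. Lemma 6.1 with $A=1-m$ gives a constant $d$, independent of $e$ and $n$, such that

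$$\limsup_v\mathbb E_v[y^e_u-m(k_u,\infty)]\le2^{d-n}.$$

The averaged terms are nonnegative, and $m(k_u,\infty)\to\Omega'$. Put $N=2^{d+2}+2$ and $\eta=1/(4N+2)$. By Markov's inequality, for large $v$ more than half of the tail weight belongs to indices $u$ with

$$\big|\lfloor2^ny^e_u\rfloor-\lfloor2^n\Omega'\rfloor\big|\le N.$$

So, for some $j$ within $N$ of $\lfloor2^n\Omega'\rfloor$, the set $W_{e,n,j}$ has density greater than $\eta$ in an interval $(\alpha_v,\Omega)$. It still has density greater than $\eta$ in a slightly longer rational interval containing $\Omega$.

**b) Few values of $j$ have this property.** For every triple $(e,n,j)$, let $V_{e,n,j}$ be the union of the rational open intervals in which $W_{e,n,j}$ has density greater than $\eta$. These sets are uniformly effectively open. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Therefore

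$$|V_{e,n,j}|\le2|W_{e,n,j}|/\eta.$$

The function

$$f(x)=\sum_{e,n,j}2^{-H(e,n)}\,\mathbf 1(x\in V_{e,n,j})$$

is thus lower semicomputable, with integral at most $2/\eta$. By 3.d, $f(\Omega)<\infty$. The terms of $f(\Omega)$ are lower semicomputable relative to $\emptyset'$, so 3.c gives

$$H'(e,n,j)\le H(e,n)+O(1)\qquad\text{whenever }\Omega\in V_{e,n,j}.$$

This applies to the $j$ found in a). From $n$, $j$ and a bounded number of further bits we recover $\Omega'{\upharpoonright}n$. This proves the inequality.

**c) The consequence for $\kappa$.** Let $e$ attain $\kappa(n)$, and put $\delta=\kappa(n)-n$. A shortest program for $e$, together with $\delta$, determines $n$. Hence

$$H'(\Omega'{\upharpoonright}n)-n\le\delta+2\log_2(|\delta|+2)+O(1).$$

The left side tends to infinity by 3.a, and $\delta$ is bounded below by Corollary 9.2. So $\delta\to\infty$. ∎

## 10. Conclusions

For every optimal prefix-free machine, submachines approach universality in a strong sense. A single one can retain all but an arbitrarily small share of the late-halting programs. That share is never zero, and along the family $t_\rho$ it is asymptotically proportional to the error in an upper bound on $\Omega'$. In [1] the oracle machine is the model that a machine imitates in relation to its submachine. Here its halting probability also measures how closely a submachine can follow the machine.

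The results also bear on the question in [1] about the randomness of $\Omega_t$. For computable $t$, item 3.e shows that $\Omega_t$ is random exactly when $\lambda(t)<1$. So, in our setting, $\Omega_t$ is Martin-Löf random for every computable $t\ge t_\rho$, once $\rho$ is close enough to $\Omega'$. By Corollary 9.2, the remainder $\Omega-\Omega_t$ is random for every computable $t$. Related randomness results, with time measured in the length of the output, appear in [11].

We have not determined $\kappa(n)$ up to an additive constant. Our bounds show that $\kappa(n)-n$ tends to infinity and is $O(\log n)$. We also leave open which values the ratio $D^+/D$ can take, that is, what limiting share of the discarded programs can reach Busy Beaver Plus.
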